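# A data-rate theorem for the memory of state following optimal tracking controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state following (StaF) method approximates the value function near the current state and forgets it elsewhere. This paper determines how much memory any modification of the method needs for optimal tracking of a periodic reference. The controller may evaluate the model only within a distance $r$ of the current phase. It must reproduce a fixed-order Taylor polynomial of the optimal policy to accuracy $\varepsilon$, for every plant in a uniformly controllable ball of periodic plants. For fixed $r$, as the period grows and then $\varepsilon\to0$, the least memory per unit of period tends to an explicit multiple of the worst-case contraction rate of the optimal closed loop. For linear plants with $n$ states the multiple is $n+1$. Finite-state controllers that learn during one period approach this rate. If $r$ grows like $\ln(1/\varepsilon)$ and the ball shrinks to a time-invariant plant, the rate becomes a staircase function of the radius. For a fully actuated linear class of any size, the tradeoff is obtained in closed form except at one threshold.

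## I. Introduction

Model-based reinforcement learning solves optimal control problems online by using the model to evaluate the Bellman error (BE) at states that the system has not visited [1], [2]. Its main expense is the approximation of the value function over the whole operating domain. The StaF method of Kamalapurkar, Rosenfeld, and Dixon [1], [3] reduces this expense by keeping the kernels and the BE evaluations in a ball that moves with the state. What is learned in one region is discarded when the state moves on, and [1] closes by proposing a modification with memory. For regulation, [4] adds a fixed approximation near the origin, where the state comes to rest. In the tracking problem simulated in [1], the state never comes to rest and the ideal weights keep changing. This raises the question of how much a StaF tracking controller has to remember.

Along the reference, the ideal weights solve a differential equation that is stable in reverse time. A vanishing BE near the current state means that the estimated weights solve the same equation. It does not identify the right solution, and in forward time the wrong solutions separate from the right one exponentially. Looking ahead helps: in predictive control, the loss decays exponentially with the length of the preview [5], [6]. Those results concern controllers that have no stored information about what lies beyond the preview.

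The contribution of this paper is an exact account of the information that has to be stored. Consider a uniformly controllable ball of plants with $n$ states and period $T$, and suppose that the policy generated by the degree-$k$ Taylor polynomial of the value function is required to accuracy $\varepsilon$. Theorem 1 shows that, for any fixed radius, the least memory $M$, in nats, satisfies

$$
\frac MT\longrightarrow\left[\binom{n+k}{n+1}-1\right]\bar\lambda
$$

as $T\to\infty$ and then $\varepsilon\to0$. Here $\bar\lambda$ is the supremum, over the class, of the sum of the decay rates of the linearized optimal closed loop. No choice of kernels, update laws, or excitation lowers this rate, and no finer accuracy raises it. Theorem 2 shows that, near a time-invariant plant, a growing radius reduces the rate in discrete steps. Theorem 3 gives the tradeoff for a fully actuated linear class without a smallness assumption. For linear plants, the same rates hold when accuracy is measured by cost.

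The closest earlier results are the data-rate theorems for stabilization [7], [8] and estimation [9], [10]. The construction below borrows their device of encoding a state within a predicted uncertainty set. It also uses the idea that a decoder can combine a stored message with the part of a signal that it has already seen, which comes from source coding with feedforward [11], [12]. Rate-limited preview of a disturbance is studied in [13].

The usual lower bound in data-rate theory counts the initial conditions of one system. That argument is unavailable here, because the plant determines its own ideal weights and the controller observes the plant as it goes. Instead, a family of plants is constructed in which an accurate policy reveals each new piece of the model before the controller can see it. No earlier determination of these memory rates is known to the author.

## II. Ideal Weights Along a Periodic Reference

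### A. Problem Formulation

Fix integers $k\ge2$ and $s\ge1$, a matrix $B\in\mathbb R^{n\times m}$, and positive definite matrices $Q$ and $R$. Let $\mathcal P$ be the space of polynomial vector fields on $\mathbb R^n$ with terms of degrees $1,\dots,k-1$, with any norm. Consider the system

$$
\dot x=a(\theta)(x)+Bu,\qquad\dot\theta=1,\qquad\theta(0)=0, \tag{1}
$$

where $a:\mathbb R\to\mathcal P$ is periodic, with cost $\int(x^TQx+u^TRu)\,dt$. Here $x$ is the tracking error, $u$ is the deviation from the input that holds the reference, and $\theta$ is the phase of the reference, which is identified with time. System (1) has the form of the concatenated system in [1], [2], with constant control effectiveness. The class of plants is specified directly in these coordinates.

Write $\|b\|_s=\max_{0\le i\le s}\sup_t|b^{(i)}(t)|$. Given $a^\circ\in\mathcal P$ and $\delta>0$, let

$$
\mathcal A_T=\{a\in C^s:\ a\text{ is $T$-periodic},\ \|a-a^\circ\|_s\le\delta\}.
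$$

A *plant* is a member of some $\mathcal A_T$, and one period is called a *lap*. The linear parts of $a(t)$ and $a^\circ$ are denoted by $A(t)$ and $A^\circ$.

**Assumption 1.** There are $\ell,c>0$ such that, for every plant and every $t$, the transition matrix $\Phi$ of $A(\cdot)$ satisfies

$$
\int_{t-\ell}^t\Phi(t,v)BB^T\Phi(t,v)^T\,dv\succeq cI.
$$

**Remark 1.** Assumption 1 holds for every $\delta$ if $B$ has rank $n$. It holds for small $\delta$ if $(A^\circ,B)$ is controllable.

Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on the class and the chosen norms. In particular, they do not depend on the plant, its period, or the parameters $r,\varepsilon,\tau$ introduced below.

### B. Exact Solution

Let $\mathcal V$ be the space of real polynomials in $x$ with terms of degrees $2,\dots,k$, with an inner product. Put $S=BR^{-1}B^T$. Truncating the Hamilton–Jacobi–Bellman equation at degree $k$, as in the power series method [14], gives a closed equation for $W(t)\in\mathcal V$:

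$$
\dot W=F(W,a)\triangleq-\Big[\nabla W\,a-\tfrac14\nabla W\,S\,\nabla W^T+x^TQx\Big]_{\le k}. \tag{2}
$$

The corresponding policy is $UW\triangleq-\frac12R^{-1}B^T\nabla W^T$.

The quadratic part of (2) is the Riccati equation

$$
-\dot P=A^TP+PA-PSP+Q. \tag{3}
$$

Two classical consequences of Assumption 1 are used. First, (3) has a periodic solution $P_a$ with $C^{-1}I\preceq P_a\preceq CI$, and the transition matrix $\Phi_a$ of $A-SP_a$ satisfies $|\Phi_a(v,t)|\le Ce^{-\gamma(v-t)}$ for $v\ge t$ [15]. Second, the Gramian bound in Assumption 1 holds for $\Phi_a$ with another constant, because bounded feedback preserves uniform controllability [16].

The *ideal weights* $W_a$ are the bounded solution of (2) with quadratic part $x^TP_ax$. For $k=2$, this is the optimal value function. For $k>2$, it is the Taylor polynomial of the value function whenever that function is smooth near $x=0$ and its policy is exponentially stabilizing there. Only (2) is used below.

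For two plants, write $\Delta=W_a-W_{a'}$. Let $\Psi_a$ be the transition matrix of $\dot X=\partial_WF(W_a,a)X$. Put $G_a=\partial_aF(W_a,a)$ and $c_{n,k}=\binom{n+k}{n+1}-1$.

**Lemma 1.** Under Assumption 1, $W_a$ exists, is unique and periodic, and satisfies $|W_a|\le C$. Moreover:

(a) $|\Psi_a(t,v)|\le Ce^{-\gamma(v-t)}$ for $v\ge t$, and $\operatorname{tr}\partial_WF(W_a,a)=c_{n,k}\operatorname{tr}(SP_a-A)$.

(b) For any two plants, of any periods,
$$
|\Delta(t)|\le C\int_t^\infty e^{-\gamma(v-t)}|a(v)-a'(v)|\,dv.
$$

(c) $G_a(t)$ has a right inverse $G_a^+(t)$ with $\|G_a^+\|_s\le C$.

(d) If $a=a'$ on $[t-\ell,t]$, then $|\Delta(t)|^2\le C\int_{t-\ell}^t|U\Delta(v)|^2\,dv$.

*Proof:* Let a subscript $j$ denote the homogeneous part of degree $j$. For $j\ge3$, equation (2) reads

$$
-\dot W_j=\nabla W_j\,(A-SP_a)x+g_j, \tag{4}
$$

where $g_j$ is a polynomial function of $a,W_2,\dots,W_{j-1}$. Solutions of the homogeneous equation satisfy $X_j(t)(x)=X_j(v)(\Phi_a(v,t)x)$, so they decay exponentially in reverse time. Variation of constants and induction on $j$ give a unique bounded solution, with a uniform bound. Uniqueness implies periodicity.

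(a) The linearization is block triangular by degree. Its diagonal blocks are $X_j\mapsto\nabla X_j(SP_a-A)x$ for $j=2,\dots,k$, and its other blocks are bounded. This gives the decay estimate. In the monomial basis, the $j$th diagonal block has trace $\binom{n+j-1}{n}\operatorname{tr}(SP_a-A)$. These binomial coefficients sum to $c_{n,k}$.

(b) Put $D=P_a-P_{a'}$. Subtracting the Riccati equations gives, for $t\le t_1$,

$$
\begin{aligned}
D(t)={}&\Phi_a(t_1,t)^TD(t_1)\Phi_{a'}(t_1,t)\\
&+\int_t^{t_1}\Phi_a(v,t)^T\big[(A-A')^TP_{a'}+P_a(A-A')\big]\Phi_{a'}(v,t)\,dv.
\end{aligned} \tag{5}
$$

Letting $t_1\to\infty$ proves the estimate in degree two. For $j\ge3$, equation (4) gives

$$
-\dot\Delta_j=\nabla\Delta_j(A-SP_a)x+O\Big(|a-a'|+\sum_{i<j}|\Delta_i|\Big). \tag{6}
$$

The estimate follows by induction, with a smaller $\gamma$.

(c) One has $G_ab=-[\nabla W_a\,b]_{\le k}$. Substitute $b=-P_a^{-1}\sum_j\nabla X_j^T/(2j)$. By Euler's identity, the map $X\mapsto G_ab$ is block triangular with identity diagonal. Inverting it gives a right inverse that is polynomial in $W_a$ and $P_a^{-1}$. Equation (2) bounds its first $s$ derivatives.

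(d) Denote the integral by $\mathcal I^2$. For $v\in[t-\ell,t]$, equation (5) gives

$$
B^TD(v)\,\Phi_{a'}(t,v)^{-1}=(\Phi_a(t,v)B)^TD(t).
$$

The Gramian bound yields $|D(t)|\le C\mathcal I$, and hence $|D|\le C\mathcal I$ on the whole interval. Suppose that this bound holds in all degrees below $j$. By (6), $\Delta_j(v)(x)=\Delta_j(t)(\Phi_a(t,v)x)+O(\mathcal I)$. Therefore

$$
\int_{t-\ell}^t|\nabla\Delta_j(t)(y)\,\Phi_a(t,v)B|^2\,dv\le C\mathcal I^2\qquad\text{for }|y|\le1.
$$

The Gramian bound gives $|\Delta_j(t)|\le C\mathcal I$, and (6) extends this to the interval. ∎

## III. StaF Controllers with Memory

### A. Controllers and Memory Rates

A *controller of radius* $r>0$ has a finite set $\Sigma$ of states, a sampling period $h>0$, and an initial state that does not depend on the plant. At each time $jh$, it computes a new state from its old state and the restriction of $a$ to $[jh-r,jh+r]$. Its policy $\hat u(t)$ is a polynomial in $x$ with terms of degrees $1,\dots,k-1$. The policy is determined by the current state and by $t$, and is piecewise continuous in $t$.

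These maps are otherwise arbitrary and may depend on time and on the class. The *memory* is $\ln|\Sigma|$. Storage of the model is not charged, but the model may be consulted only inside the window.

A controller is *$\varepsilon$-accurate* if, for each $a\in\mathcal A_T$,

$$
|\hat u(t)-UW_a(t)|\le\varepsilon\qquad\text{for all sufficiently large }t.
$$

This is an ultimate bound of the kind sought in [1], imposed on the policy alone. Let $M(T,r,\varepsilon)$ be the least memory of such a controller.

The radius may depend on the accuracy. Assume that

$$
\alpha=\lim_{\varepsilon\to0}\frac{\ln(1/\varepsilon)}{r(\varepsilon)}\in(0,\infty]
$$

exists. A fixed radius corresponds to $\alpha=\infty$. The lower and upper memory rates are

$$
\underline{\mathcal M}=\liminf_{\varepsilon\to0}\liminf_{T\to\infty}\frac MT,\qquad
\overline{\mathcal M}=\limsup_{\varepsilon\to0}\limsup_{T\to\infty}\frac MT.
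$$

In the next two lemmas, Assumption 1 holds and $\Pi$ is an orthogonal projection of rank $d$ on $\mathcal V$. The closed ball of radius $\rho$ in its range is denoted by $\mathbb B(\rho)$. Volumes and the determinant $\det_\Pi$ are taken in that range.

### B. What Must Be Remembered

**Lemma 2.** For every $\tau\ge1$ there is $\eta>0$ with the following property. Let $0<\kappa\le\eta$ and $0<\alpha_s<\alpha$. Let $\bar a\in\mathcal A_T$ satisfy $\|\bar a-a^\circ\|_s\le\delta-\kappa$, and let $\Pi$ commute with $\Psi=\Psi_{\bar a}$. Suppose that

$$
|\Pi\Delta(t)|\le\eta\kappa+e^{\alpha_sr}|\Delta(t-r)| \tag{7}
$$

whenever two plants within $\|\cdot\|_s$-distance $\kappa$ of $\bar a$ agree on $[t-r,t]$. Then, for $\varepsilon$ below a threshold that does not depend on $T$ or $\bar a$,

$$
M\ge\sum_{j=1}^J\big(\ln{\det}_\Pi\Psi(\tau_j+\tau,\tau_j)-C\big), \tag{8}
$$

where $\tau_j=r+\ell+(j-1)\tau$ and $J=\lfloor(T-2r-\ell)/\tau\rfloor$.

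*Proof:* If $\|a-\bar a\|_s\le\kappa$, then $W_a-W_{\bar a}=O(\kappa)$ by Lemma 1(b). Since $F$ is quadratic, variation of constants gives

$$
W_a(t)-W_{\bar a}(t)=-\int_t^\infty\Psi(t,v)G_{\bar a}(v)(a-\bar a)(v)\,dv+O(\kappa^2). \tag{9}
$$

The integral has norm at most $C_0\kappa$ for a constant $C_0$.

Fix a smooth function $\psi$ with support in $(0,1)$ and integral one. For $\xi$ in the range of $\Pi$, define

$$
b_{j,\xi}(v)=-\psi(v-\tau_j)\,G_{\bar a}^+(v)\Psi(v,\tau_j)\xi.
$$

By Lemma 1(c), there is $c_0>0$ such that $\|b_{j,\xi}\|_s\le\kappa$ for $\xi\in\mathbb B(c_0\kappa)$.

Let $\mathcal E_j=\Psi(\tau_j,\tau_j+\tau)\mathbb B(3C_0\kappa)$. Choose a maximal set $\Xi_j\subset\mathbb B(c_0\kappa)$ in which no two distinct points differ by an element of $\mathcal E_j$. This set is finite. By maximality, its translates of $\mathcal E_j$ cover $\mathbb B(c_0\kappa)$, so

$$
|\Xi_j|\ge\Big(\frac{c_0}{3C_0}\Big)^d{\det}_\Pi\Psi(\tau_j+\tau,\tau_j). \tag{10}
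$$

For every word $(\xi_1,\dots,\xi_J)\in\prod_j\Xi_j$, extend $\bar a+\sum_jb_{j,\xi_j}$ periodically from $[0,T]$. The perturbations have disjoint supports, so these plants belong to $\mathcal A_T$. They all equal $\bar a$ on $[-r,\tau_1]$. By (9),

$$
W_a(\tau_j)-W_{\bar a}(\tau_j)=\xi_j+\Psi(\tau_j,\tau_j+\tau)Y+O(\kappa^2),\qquad|Y|\le C_0\kappa. \tag{11}
$$

Consider an $\varepsilon$-accurate controller. The family is finite, so there is a lap from which the controller is accurate for all its members. Measure time from the start of that lap, and label each plant by the state of the controller at time zero. It suffices to show that the label determines the word.

Suppose that two plants have the same label and the same first $j-1$ letters. They agree on $[-r,\tau_j]$, so they receive the same policy on $[0,\tau_j-r]$. Hence

$$
\int_{\tau_j-r-\ell}^{\tau_j-r}|U\Delta|^2\,dv\le C\varepsilon^2. \tag{12}
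$$

Lemma 1(d) gives $|\Delta(\tau_j-r)|\le C\varepsilon$. Since $\alpha_s<\alpha$, one has $\varepsilon e^{\alpha_sr}\to0$. Thus (7) gives $|\Pi\Delta(\tau_j)|\le2\eta\kappa$ for small $\varepsilon$.

Subtract the two instances of (11) and apply $\Psi(\tau_j+\tau,\tau_j)\Pi$, whose norm is at most $e^{C\tau}$. This yields

$$
|\Psi(\tau_j+\tau,\tau_j)(\xi_j-\xi_j')|\le2C_0\kappa+e^{C\tau}(2\eta\kappa+C\kappa^2).
$$

If $\eta$ is small in terms of $\tau$, the right side is at most $3C_0\kappa$. Then $\xi_j-\xi_j'\in\mathcal E_j$, so $\xi_j=\xi_j'$. By induction, different words have different labels. Therefore $|\Sigma|\ge\prod_j|\Xi_j|$, and (10) proves (8). ∎

### C. Online Learning with a Finite Memory

The next lemma constructs a controller that stores only those corrections to the weights that it cannot infer from the local model.

**Lemma 3.** Fix $r,\varepsilon,\tau,\rho,\beta>0$ and $r'\in[0,r)$. Suppose that, for every plant $a$ and time $t_0$, there is a symmetric convex body $K(a,t_0)\supset\mathbb B(\rho)$ in the range of $\Pi$ with the following property. Whenever $t\in[t_0,t_0+\tau]$ and a plant $a'$ satisfies

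$$
|a-a'|\le\beta\ \text{ on }[t_0,t+r'],\qquad|\Pi\Delta(t_0)|\le4\rho, \tag{13}
$$

one has $|U\Delta(t)|\le\varepsilon$ and, if $t=t_0+\tau$, also $\Pi\Delta(t)\in K(a,t_0)$.

Then, for large $T$, there is a controller with policy error at most $\varepsilon$ for all $t\ge T$, whose memory is at most

$$
\sup_{a\in\mathcal A_T}\ \sum_{0\le i<T/\tau}\ln\frac{2\cdot8^d\operatorname{vol}K(a,i\tau)}{\operatorname{vol}\mathbb B(\rho)}+O(\ln T). \tag{14}
$$

The constant in the last term may depend on all the fixed parameters.

*Proof:* Decreasing $\beta$ preserves the hypothesis. By Lemma 1(b), one may therefore assume that, for some $\ell_0$, the bound $|a-a'|\le\beta$ on $[t,t+\ell_0]$ implies $|\Delta(t)|\le\rho$. Let $\mathcal N$ be a maximal $\rho$-separated subset of a fixed ball that contains every $\Pi W_a(t)$.

*The buffer.* Put $h_0=\min\{\tau,(r-r')/2\}$, and divide the lap into cells of length $h=T/\lceil T/h_0\rceil$. The restrictions of plants to a cell are uniformly bounded and Lipschitz. They can thus be divided into groups of diameter at most $\beta$ in the supremum norm, with a bound on the number of groups that does not depend on $T$. The group that contains the true plant is the *record* of the cell. It is the same in every lap.

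Sampling with period $h$, the controller has seen by time $t$ every cell that meets $[0,t+r']$. It retains the records of the most recent $\ell_0+4\tau+2r$ units of phase. The size of this buffer is bounded independently of $T$.

*Writing.* For $0\le i\le\lceil T/\tau\rceil$, the controller waits until the records of $[i\tau,i\tau+\ell_0]$ are available. It selects any $a'\in\mathcal A_T$ with those records, and takes $z_i\in\mathcal N$ nearest to $\Pi W_{a'}(i\tau)$. The true plant then satisfies

$$
|\Pi W_a(i\tau)-z_i|\le2\rho. \tag{15}
$$

For $t\in[i\tau,(i+1)\tau]$, call a member of $\mathcal A_T$ a *candidate at* $t$ if it satisfies (15) and has the observed records on all cells that meet $[i\tau,t+r']$. The true plant is a candidate. Every candidate satisfies (13) with $t_0=i\tau$.

Let $\mathcal Z_i$ consist of the points of $\mathcal N$ that lie within $2\rho$ of $\Pi W_{a'}((i+1)\tau)$ for some candidate $a'$ at $(i+1)\tau$. This list depends only on $z_i$ and the records, and it contains $z_{i+1}$. It lies in a translate of $K(a,i\tau)+\mathbb B(2\rho)$. Packing balls of radius $\rho/2$ gives

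$$
|\mathcal Z_i|\le8^d\operatorname{vol}K(a,i\tau)/\operatorname{vol}\mathbb B(\rho).
$$

The controller stores $z_0$. For each $i<T/\tau$, it appends to a tape the position of $z_{i+1}$ in $\mathcal Z_i$, using $\lceil\log_2|\mathcal Z_i|\rceil$ bits.

*Reading.* Each later lap starts from $z_0$. At phase $t\in[i\tau,(i+1)\tau]$, the controller selects a candidate $a'$ and applies $UW_{a'}(t)$. By hypothesis, the error is at most $\varepsilon$. At phase $(i+1)\tau$, it reconstructs $\mathcal Z_i$ and reads $z_{i+1}$ from the tape. Between sampling instants, all these quantities are functions of time and of the current state. For large $T$, each entry is written before it is needed.

The state consists of the tape, the buffer, a bounded number of points of $\mathcal N$, and two positions on a tape of length $O(T)$. This proves (14). ∎

## IV. Memory Analysis

For $a\in\mathcal A_T$, let

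$$
\lambda(a)=\frac1T\int_0^T\operatorname{tr}(SP_a-A)\,dt.
$$

This is the sum of the Floquet decay rates of the linearized optimal closed loop. Let $\bar\lambda$ be its supremum over all plants of all periods.

**Theorem 1.** Let Assumption 1 hold. For all $r,\varepsilon>0$,

$$
\limsup_{T\to\infty}M(T,r,\varepsilon)/T\le c_{n,k}\bar\lambda.
$$

If $\alpha=\infty$, and in particular if the radius is fixed, then

$$
\underline{\mathcal M}=\overline{\mathcal M}=c_{n,k}\bar\lambda.
$$

*Proof:* For the upper bound, fix $\tau\ge1$ and use Lemma 3 with $\Pi=I$, $r'=0$, and $\beta=\rho^2$. Under (13), Gronwall's inequality gives

$$
|\Delta(t)-\Psi_a(t,t_0)\Delta(t_0)|\le C_\tau\rho^2,
$$

where $C_\tau$ depends on $\tau$. For small $\rho$, this remainder is at most $\rho$, and $|U\Delta(t)|\le\varepsilon$. Since $|\Psi_a(t_0,t_0+\tau)|\le C$, one may take

$$
K(a,t_0)=\Psi_a(t_0+\tau,t_0)\,\mathbb B((4+C)\rho).
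$$

Liouville's formula, Lemma 1(a), and (14) give $\limsup_TM/T\le c_{n,k}\bar\lambda+C/\tau$. Now let $\tau\to\infty$.

For the lower bound, fix a plant $a_0$, a number $\tau\ge1$, and $0<\kappa\le\min\{\eta,\delta/2\}$, with $\eta$ from Lemma 2. For large $T$, define a $T$-periodic plant by

$$
\bar a=a^\circ+(1-2\kappa/\delta)\,\zeta\,(a_0-a^\circ)\quad\text{on }[0,T].
$$

Here $\zeta$ is a smooth cutoff with values in $[0,1]$. It vanishes near both endpoints and equals one outside two end intervals. If those intervals are long enough, independently of $T$, the derivatives of $\zeta$ can be made so small that $\|\bar a-a^\circ\|_s\le\delta-\kappa$. Lemma 1(b) gives

$$
\liminf_{T\to\infty}\lambda(\bar a)\ge\lambda(a_0)-C\kappa.
$$

Condition (7) holds with $\Pi=I$ by Gronwall's inequality, where $\alpha_s$ is a Lipschitz constant of $F$ on a ball containing all ideal weights. Since $\alpha=\infty$, Lemma 2 applies. For small $\varepsilon$, it gives

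$$
\liminf_{T\to\infty}M/T\ge c_{n,k}\lambda(a_0)-C\kappa-C/\tau.
$$

Let $\varepsilon\to0$, then $\kappa\to0$, then $\tau\to\infty$, and take the supremum over $a_0$. ∎

A growing radius lets the controller compute some modes of the weights from the local model alone. To describe them, let $-\lambda_1,\dots,-\lambda_n$ be the real parts of the eigenvalues of $A^\circ-SP_{a^\circ}$. Let $\mu_1,\dots,\mu_L$ be the sums

$$
\lambda_{i_1}+\dots+\lambda_{i_j},\qquad2\le j\le k,\quad i_1\le\dots\le i_j,
$$

listed with multiplicity. Thus $L=\dim\mathcal V$.

**Theorem 2.** Let $(A^\circ,B)$ be controllable, and let $\alpha$ be finite and different from every $\mu_i$. Then

$$
\lim_{\delta\to0}\underline{\mathcal M}=\lim_{\delta\to0}\overline{\mathcal M}=H(\alpha)\triangleq\sum_{\mu_i<\alpha}\mu_i.
$$

*Proof:* The classes are nested, so the constants of one small class serve for all smaller $\delta$. Put $\Lambda=\partial_WF(W_{a^\circ},a^\circ)$. By the triangular form in Lemma 1, its eigenvalues have real parts $\mu_i$.

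Split $\mathcal V$ into the invariant subspaces with $\mu_i<\alpha$ and with $\mu_i>\alpha$, and let $\Pi$ project onto the first. Then $\det_\Pi e^{\Lambda\tau}=e^{H(\alpha)\tau}$. Choose numbers $0<\alpha_s<\alpha<\alpha_f$ and $\gamma_0>0$, and an inner product that makes the subspaces orthogonal, such that

$$
\langle\Lambda X,X\rangle\le(\alpha_s-2\gamma_0)|X|^2\ \text{ on the first},\qquad
\langle\Lambda X,X\rangle\ge(\alpha_f+2\gamma_0)|X|^2\ \text{ on the second}.
$$

By Lemma 1(b), all ideal weights lie within $C\delta$ of $W_{a^\circ}$. Hence $|\Delta|\le C\delta$ and

$$
\dot\Delta=(\Lambda+E(t))\Delta+O(|a-a'|),\qquad|E(t)|\le C\delta. \tag{16}
$$

Put $p=|\Pi\Delta|$ and $q=|(I-\Pi)\Delta|$. Given $\nu\in(0,1]$, take $\delta$ so small that $|E|\le\nu\gamma_0$. Almost everywhere,

$$
\begin{aligned}
\dot p&\le(\alpha_s-2\gamma_0)p+\nu\gamma_0(p+q)+C|a-a'|,\\
\dot q&\ge(\alpha_f+2\gamma_0)q-\nu\gamma_0(p+q)-C|a-a'|.
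\end{aligned}
$$

Combining these inequalities gives

$$
\tfrac{d}{dt}(p-\nu q)\le\alpha_s(p-\nu q)+C|a-a'|, \tag{17}
$$

$$
\tfrac{d}{dt}(q-p)\ge\alpha_f(q-p)-C|a-a'|. \tag{18}
$$

Fix $\tau\ge1$. If $a=a'$ on $[t-r,t]$, then (17) gives $p(t)\le C\nu\delta+e^{\alpha_sr}p(t-r)$. For small $\nu$ and $\delta$, this is (7) with $\bar a=a^\circ$ and $\kappa=\delta$. Lemma 2 yields $\underline{\mathcal M}\ge H(\alpha)-C/\tau$.

For the upper bound, use Lemma 3 with $r'=r-1$, $\rho=c_\tau\varepsilon$, and $\beta=\delta\rho$, where $c_\tau>0$ is small in terms of $\tau$. Under (13), integration of (18) over $[t_0,t_0+r']$ gives

$$
q(t_0)\le4\rho+C\delta e^{-\alpha_fr'}+C\delta\rho.
$$

Since $\alpha_f>\alpha$, one has $e^{-\alpha_fr'}=o(\varepsilon)$. Thus $|\Delta(t_0)|\le9\rho$ for small $\delta$ and $\varepsilon$. If $\delta$ is small in terms of $\tau$, then (16) gives

$$
|\Delta(t)-e^{\Lambda(t-t_0)}\Delta(t_0)|\le C_\tau\delta\rho\le\rho.
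$$

Consequently $|U\Delta(t)|\le\varepsilon$, and one may take $K=e^{\Lambda\tau}\mathbb B((4+C)\rho)$. Lemma 3 yields $\overline{\mathcal M}\le H(\alpha)+C/\tau$. Let $\delta\to0$ and then $\tau\to\infty$ in both bounds. ∎

For the following class, the tradeoff can be computed without shrinking $\delta$.

**Theorem 3.** Let $k=2$, $B=Q=R=I_n$, and $a^\circ=0$, and give $\mathcal P$ the operator norm. For every $\delta>0$ and every $\alpha\ne2$,

$$
\underline{\mathcal M}=\overline{\mathcal M}=
\begin{cases}
0,&\alpha<2,\\[2pt]
\dfrac{n(n+1)}2\min\{\alpha,\,2\sqrt{1+\delta^2}\},&\alpha>2.
\end{cases}
$$

*Proof:* Here $L=n(n+1)/2$, and Assumption 1 holds by Remark 1.

For the lower bound, let $\alpha>2$, and choose $b\in[0,\delta)$ with $2\sqrt{1+b^2}<\alpha$. The class contains all sufficiently small classes centered at $A=bI$. At this center, every $\mu_i$ equals $2\sqrt{1+b^2}$. Theorem 2, or Theorem 1 if $\alpha=\infty$, gives $\underline{\mathcal M}\ge2L\sqrt{1+b^2}$. The supremum over $b$ is the stated value.

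Three upper bounds complete the proof. First, let $p$ be the maximum or the minimum of $y^TP_a(t)y$ over all $t$ and all unit vectors $y$. At an extremizer, $P_ay=py$ and $y^T\dot P_ay=0$. Equation (3) then gives $|p-1/p|\le2\delta$. Hence $P_a+P_a^{-1}\preceq2\sqrt{1+\delta^2}\,I$ at all times. The derivative of $\ln\det P_a$ has mean zero, so (3) also gives

$$
\lambda(a)=\frac1{2T}\int_0^T\operatorname{tr}(P_a+P_a^{-1})\,dt\le n\sqrt{1+\delta^2}.
$$

By Theorem 1, $\overline{\mathcal M}\le2L\sqrt{1+\delta^2}$.

Second, along the optimal closed loop,

$$
\tfrac{d}{dt}x^TP_ax=-x^T(I+P_a^2)x\le-2x^TP_ax.
$$

Thus $|\Phi_a(v,t)|\le Ce^{-(v-t)}$. If $|a-a'|\le\beta$ on $[t,t_1]$, then (5) gives

$$
|\Delta(t)|\le Ce^{-2(t_1-t)}|\Delta(t_1)|+C\beta. \tag{19}
$$

For $\alpha<2$, one has $e^{-2r}=o(\varepsilon)$. Lemma 3 therefore applies with $\Pi=0$, $r'=r-1$, small $\beta$, and any $\tau$. Letting $\tau\to\infty$ gives $\overline{\mathcal M}=0$.

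Third, let $\alpha<\infty$. Modify the controller of Lemma 3 by taking $\Pi=I$, $\tau=r'=r-1$, and $\rho=\beta=\varepsilon/C$, and by storing every $z_i$ in full. Throughout $[i\tau,(i+1)\tau]$, the records of this whole interval are available. Apply the policy of any plant that has those records and whose weights at $(i+1)\tau$ are within $2\rho$ of $z_{i+1}$. By (19), the error is at most $\varepsilon$. Since $|\mathcal N|\le(C/\varepsilon)^L$, the rate is at most $L\ln(C/\varepsilon)/(r-1)$, which tends to $L\alpha$. ∎

**Corollary 1.** Let $k=2$. Replace $\varepsilon$-accuracy by the requirement that, for each plant, all large $t_0$, and every $x(t_0)$, the cost from $t_0$ is at most $1+\varepsilon^2$ times the optimal cost. Theorems 1–3 hold unchanged.

*Proof:* Let $J_t$ be the cost on $[t_0,t]$, and let $u^*=-R^{-1}B^TP_ax$. Completing the square gives

$$
J_t+x(t)^TP_a(t)x(t)=x(t_0)^TP_a(t_0)x(t_0)+\int_{t_0}^t(u-u^*)^TR(u-u^*)\,dv.
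$$

For an $\varepsilon$-accurate controller, the integral is at most $C\varepsilon^2J_t$. The relative excess cost is therefore $O(\varepsilon^2)$. A constant factor in $\varepsilon$ does not change $\alpha$, so the upper bounds carry over.

Conversely, finite cost forces $x(t)\to0$ along a sequence of times. The cost requirement thus gives $\int_{t_0}^\infty|u-u^*|^2\le C\varepsilon^2$ for $|x(t_0)|=1$.

Lemma 2 used accuracy only to obtain (12), on an interval $[t_0,t_0+\ell]$ where two plants agree and receive the same policy. On that interval they have the same trajectory and input, so $\int|(U\Delta)(x)|^2\le C\varepsilon^2$. Variation of constants gives $|x(t)-\Phi_a(t,t_0)x(t_0)|\le C\varepsilon$. Both $U\Delta$ and $\Phi_a(t,t_0)^{-1}$ are bounded on the interval. Summing over an orthonormal basis of initial states proves (12). ∎

## V. Comparison

### A. The StaF Update Laws

The controller in [1] has real weights and runs in continuous time. The proof of Lemma 2 uses only a label at the start of a lap and the fact that the policy at time $t$ depends on the label and the model on $[-r,t+r]$. It therefore has two consequences for such controllers, with a fixed radius and with accuracy measured on the Taylor polynomial of the policy.

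First, initial conditions that do not depend on the plant provide only one label. Take $\bar a=a^\circ$, $\Pi=I$, and a single perturbation. By (10) and Lemma 1(a), there are at least two letters when $\tau$ is large. Hence there is $\varepsilon_0>0$ such that no controller has error at most $\varepsilon_0$, for all plants, throughout any interval of length $\ell$ in $[0,T-2r-\tau]$. An ultimate bound below $\varepsilon_0$ thus cannot be reached in a time independent of $T$. This holds for any number of kernels, any gains, and any extrapolation signal inside the window.

Second, suppose that the controller has $N$ real internal variables, counting the tracking error, each bounded by $w$. Suppose that its accuracy survives rounding them to multiples of $\vartheta$ at the start of a lap. The rounded values serve as labels, so $N\ln(2w/\vartheta+3)$ is at least the right side of (8). At fixed precision and small $\varepsilon$, the number of variables must grow linearly with the period.

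### B. An Example

Let the nominal plant be the double integrator, with $k=2$, $Q=\operatorname{diag}(4,5)$, and $R=1$. The optimal policy is $u=-2x_1-3x_2$, and the closed-loop poles are $-1$ and $-2$. The numbers $\mu_i$ are $2$, $3$, and $4$. Theorem 2 gives the following rates as $\delta\to0$.

| Limit of $r/\ln(1/\varepsilon)$ | Memory (nats per unit of period) |
|---|---|
| between $0$ and $1/4$ | $9$ |
| between $1/4$ and $1/3$ | $5$ |
| between $1/3$ and $1/2$ | $2$ |
| above $1/2$ | $0$ |

The policy has only two gains, yet at a small radius all three modes of the value function contribute to the memory. The classical data-rate threshold for this plant is zero, since it has no open-loop pole in the open right half-plane. The memory rate is set by the optimal closed-loop poles instead.

## VI. Conclusion

For a uniformly controllable ball of periodic tracking problems, a controller with a fixed model window needs memory proportional to the period in order to be accurate. In the limit of high accuracy, the constant is $c_{n,k}\bar\lambda$, the worst-case rate at which the weight equation expands volume in forward time. One lap of online learning suffices to approach it. Near a time-invariant plant, a larger window removes the modes one decay rate at a time, starting with the fastest.

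These results measure storage. The computation and the buffer used in Lemma 3 may grow rapidly as $\varepsilon\to0$, and no efficient implementation is claimed. The rates at the thresholds, and the tradeoff at finite $\alpha$ for general classes of fixed size, are not determined here.

## References

[1] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," arXiv:1502.02609, 2015.

[2] R. Kamalapurkar, L. Andrews, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for infinite-horizon approximate optimal tracking," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, 2017.

[3] J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "State following (StaF) kernel functions for function approximation," arXiv:1503.04854, 2015.

[4] P. Deptula, J. A. Rosenfeld, R. Kamalapurkar, and W. E. Dixon, "Approximate dynamic programming: Combining regional and local state following approximations," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

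[5] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378, 2019.

[6] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Adv. Neural Inf. Process. Syst.*, 2021.

[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[9] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, 2016.

[10] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

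[11] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] S. S. Pradhan, "On the role of feedforward in Gaussian sources: Point-to-point source coding and multiple description source coding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[13] N. C. Martins, M. A. Dahleh, and J. C. Doyle, "Fundamental limitations of disturbance attenuation in the presence of side information," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[14] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[15] R. E. Kalman, "Contributions to the theory of optimal control," *Bol. Soc. Mat. Mexicana*, vol. 5, 1960.

[16] B. D. O. Anderson and J. B. Moore, "New results in linear system stability," *SIAM J. Control*, vol. 7, 1969.
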